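\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\CERT}{\mathsf{CERT}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\sC}{\mathsf C}
\newcommand{\cL}{\mathcal L_h}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\tW}{\widetilde W}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bg}{{\boldsymbol g}}
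\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bm}{{\boldsymbol m}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bpsi}{{\boldsymbol\psi}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\bbt}{\bar{\boldsymbol\tau}}

\title{Certifying Quadratic Spin Glasses with External Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small an upper bound can be efficiently certified on the maximum of the Sherrington--Kirkpatrick Hamiltonian in an i.i.d.\ external field with finite variance. More generally, we allow any finite set of spin values and any Lipschitz function of finitely many site averages. We identify an explicit constant $\CERT$ with two properties. For each $\eps>0$, a polynomial time algorithm certifies the bound $\CERT+\eps$ with high probability. Conversely, there is a law on instances with maximum at least $\CERT-\eps$ which no polynomial of degree $c_\eps N$ in the couplings distinguishes from the original model. This law hides a configuration in the second phase of a two-phase message passing algorithm.

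For Ising spins in any such field, we show that the basic semidefinite relaxation converges to $\CERT$, and that $\CERT$ strictly exceeds the ground state energy. This also gives the limiting value of the relaxation for $\mathbb Z_2$ synchronization, as predicted by Javanmard, Montanari and Ricci-Tersenghi.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

To solve a maximization problem, one needs both a good point and a proof that no point is much better. This paper concerns the second task for random quadratic functions. Let $W$ be an $N\times N$ GOE matrix: it is symmetric, with independent entries $W_{ij}\sim\mathsf N(0,1/N)$ for $i<j$ and $W_{ii}\sim\mathsf N(0,2/N)$. Let $h_1,\dots,h_N$ be independent of $W$ and i.i.d.\ from a law $\cL$ with finite second moment. The Sherrington--Kirkpatrick (SK) Hamiltonian with external field is
\begin{equation}\label{eq:SK}
H_N(\bx)=\tfrac12\la\bx,W\bx\ra+\la\bh,\bx\ra,\qquad \bx\in\{-1,1\}^N.
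\end{equation}
Its normalized maximum converges to a constant $GS(\cL)$ given by the Parisi formula.

The first task is now well understood. Building on \cite{Sub21,Mon19,AMS21}, Sellke \cite{Sel21} gave an algorithm which reaches $GS(\cL)-\eps$ under a no overlap gap condition. Its first phase finds the root of the ultrametric tree of near-maximizers, and its second phase descends the tree. The condition was recently verified at zero field \cite{Che26}, and its positive temperature analog is known for every constant field \cite{Lop26}.

The second task has been studied at zero field. There, the top eigenvalue of $W$ certifies $H_N/N\le1+o(1)$, while $GS\approx0.763$. The basic semidefinite relaxation does no better \cite{MS16}, and neither does the sum-of-squares hierarchy up to degree $N^{\delta}$ \cite{KB21,MRX20,GJJPR20}. Bandeira, Kunisky and Wein \cite{BKW20} reduced a spiked Wishart testing problem to the problem of improving this bound, and proved that the testing problem is hard for low-degree polynomials. Their method of \emph{quiet planting} was extended to other constraint sets in \cite{BBKMW21,BKW22}. In all of these cases the best certificate is an eigenvalue.

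A field changes the question. Good configurations now correlate with $\bh$, with $W\bh$, and with every later iterate of a message passing algorithm. A certificate can exploit these correlations, and a quiet planting has to reproduce all of them. We find the resulting threshold. It turns out that certification has its own root and its own second phase.

\subsection{The Certification Threshold}

Our main results hold in a general setting. Fix a finite set $\Sigma\subset[-1,1]$ with at least two elements, a function $\phi:\R\times\Sigma\to\R^d$ which is Lipschitz in its first argument, and a Lipschitz function $V:\R^d\to\R$. For $\bx\in\Sigma^N$, set
\begin{equation}\label{eq:H}
H_N(\bx)=\tfrac12\la\bx,W\bx\ra+NV\big(\bar\phi(\bx)\big),\qquad
\bar\phi(\bx)=\frac1N\sum_{i=1}^N\phi(h_i,x_i).
\end{equation}
Write $\OPT(W,\bh)=\max_{\bx}H_N(\bx)/N$, and let $\mathbb Q_N$ be the law of $(W,\bh)$. The model \eqref{eq:SK} is the case $\Sigma=\{-1,1\}$, $\phi(h,s)=hs$, $V(y)=y$. Other choices give ferromagnetic interactions, crystal fields, and penalized forms of the unbalanced cut and largest principal submatrix problems.

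\begin{definition}
A \emph{trial} consists of $(h,Z)\sim\cL\otimes\mathsf N(0,1)$ and a random probability measure $\nu$ on $\Sigma$, defined on a common probability space. Let $m$ and $\tau$ be the mean and standard deviation of $\nu$. Define
\begin{equation}\label{eq:C}
\sC(\nu)=V\Big(\E\int\phi(h,s)\,\nu(\mathrm ds)\Big)+\sqrt{\E[m^2]}\;\E[Zm]+\sqrt{\E[\tau^2]}\;\E[\tau],
\qquad \CERT=\sup_\nu\sC(\nu),
\end{equation}
where the supremum is over all trials.
\end{definition}

One should think of $m$ as a coordinate of the root. The second term of \eqref{eq:C} is the energy of the root. The third is the energy that can be hidden in the fluctuations around it.

In the next theorem we assume that $\phi$ and $V$ can be evaluated at unit cost, and we ignore the numerical precision of semidefinite programming.

\begin{theorem}\label{thm:cert}
For every $\eps>0$, there is an algorithm running in time $N^{O_\eps(1)}$ whose output satisfies $\mathsf U(W,\bh)\ge\OPT(W,\bh)$ for \textbf{every} input, and
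\[
\lim_{N\to\infty}\mathbb Q_N\big[\mathsf U(W,\bh)\le\CERT+\eps\big]=1.
\]
\end{theorem}

We say that a measurable function $F(W,\bh)$ has degree at most $n$ if, for each $\bh$, it is a polynomial of degree at most $n$ in the entries of $W$. The dependence on $\bh$ is unrestricted.

\begin{theorem}\label{thm:plant}
For every $\eps>0$, there are $c>0$, a sequence $\delta_N\to0$, and laws $\mathbb P_N$ of $(W,\bh)$ such that the following hold for large $N$.
\begin{enumerate}
\item $\OPT(W,\bh)\ge\CERT-\eps$ holds $\mathbb P_N$-almost surely.
\item Every $F\in L^2(\mathbb Q_N)$ of degree at most $cN$ satisfies
\[
\big|\E_{\mathbb P_N}F-\E_{\mathbb Q_N}F\big|\le\delta_N\|F\|_{L^2(\mathbb Q_N)}.
\]
\end{enumerate}
\end{theorem}

Following \cite{KVWX23}, a \emph{polynomial refutation} of the level $E$ is a function $F$ such that $F\ge1$ on every instance with $\OPT\ge E$, and $\|F\|_{L^2(\mathbb Q_N)}\to0$. Such an $F$ has $\E_{\mathbb P_N}F\ge1$ when $E=\CERT-\eps$, so Theorem~\ref{thm:plant} gives the following.

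\begin{corollary}
For every $\eps>0$, there is $c>0$ such that the level $\CERT-\eps$ has no polynomial refutation of degree at most $cN$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:plant} is unconditional, but it is a statement about polynomials. An algorithm certifying $\CERT-2\eps$ would distinguish $\mathbb P_N$ from $\mathbb Q_N$. The low-degree heuristic \cite{KWB22} predicts that this takes nearly exponential time. That heuristic is unproved and has known exceptions \cite{BHJK25}, and we prove no lower bound against arbitrary algorithms. At zero field $\CERT=1$ for the SK model, the threshold of \cite{BKW20}. There the low-degree bound is proved for an auxiliary Wishart problem, whereas ours applies to polynomials in $W$ itself.
\end{remark}

\subsection{Ising Spins and the Basic Relaxation}

For the model \eqref{eq:SK}, the definition reads
\[
\CERT(\cL)=\sup_{|m|\le1}\Big\{\E[hm]+\sqrt{\E[m^2]}\;\E[Zm]+\sqrt{1-\E[m^2]}\;\E\sqrt{1-m^2}\Big\}.
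\]
The algorithm of Theorem~\ref{thm:cert} uses a level of a convex hierarchy which grows as $\eps\to0$. For \eqref{eq:SK}, the lowest level is already enough. Define
\[
\SDP(W,\bh)=\frac1N\max\Big\{\tfrac12\la W,X\ra+\la\bh,\bu\ra:\ X\succeq\bu\bu^\top,\ X_{ii}=1\text{ for all }i\Big\}.
\]
For $q\in[0,1)$ and $r\ge0$, let $f=f_{q,r}:\R\to(-1,1)$ be the inverse of the map $m\mapsto rm+\sqrt{1-q}\,m/\sqrt{1-m^2}$.

\begin{theorem}\label{thm:sdp}
For the model \eqref{eq:SK} with any $\cL$ of finite second moment, $\SDP(W,\bh)\to\CERT(\cL)$ in probability. If $\cL\ne\delta_0$, then with $m=f(h+\sqrt qZ)$ the equations
\begin{equation}\label{eq:fixed}
q=\E[m^2],\qquad r=\frac{\E\sqrt{1-m^2}}{\sqrt{1-q}}-\E f'(h+\sqrt qZ)
\end{equation}
have a solution $(q,r)\in(0,1)\times(0,\infty)$. For every such solution,
\begin{equation}\label{eq:value}
\CERT(\cL)=\E\Big[(h+\sqrt qZ)\,m+\sqrt{1-q}\sqrt{1-m^2}\Big].
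\end{equation}
\end{theorem}

No field, however strong, closes the gap between the certificate and the truth.

\begin{corollary}\label{cor:gap}
For the model \eqref{eq:SK}, we have $GS(\cL)\le\E|h+Z|<\CERT(\cL)$.
\end{corollary}

For a constant field, the equations \eqref{eq:fixed} were derived non-rigorously by Javanmard, Montanari and Ricci-Tersenghi \cite{JMR16} in their study of $\mathbb Z_2$ synchronization. The detection threshold $\lambda=1$ for that relaxation was proved in \cite{MS16}. We obtain its value at every signal strength.

\begin{corollary}\label{cor:sync}
Let $\lambda>0$ and $\bx_0\in\{-1,1\}^N$. Then, in probability,
\[
\frac1{2N}\max_{X\succeq0,\ X_{ii}=1}\Big\la W+\frac\lambda N\bx_0\bx_0^\top,X\Big\ra\ \to\ S(\lambda)=\max_{\mu\in[0,1]}\Big\{\CERT(\delta_{\lambda\mu})-\frac{\lambda\mu^2}2\Big\}.
\]
If $S$ is differentiable at $\lambda$, then any optimizer satisfies $\la\bx_0,X\bx_0\ra/N^2\to2S'(\lambda)$ in probability.
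\end{corollary}

\subsection{Ideas of the Proofs}

The certificate conditions on a few spins until the remaining correlations are weak. This is the global correlation method of \cite{BRS11,RT12}. We show that a weakly correlated covariance matrix gains at most the last term of \eqref{eq:C}, uniformly over its diagonal.

The planting follows the two phases of \cite{Sel21}. The first phase is the iteration of Bolthausen \cite{Bol14}, which converges only for stable non-linearities. The key observation (Lemma~\ref{lem:root}) is that any trial can be made stable without lowering its value, by moving part of $m$ into $\tau$. In the second phase we use a \emph{linear} incremental iteration with a random seed. Its output is not a spin configuration, but it has the right mean and variance. We then rotate the part of $W$ not seen in the first phase, so that this output lands near a true configuration. Spherical harmonics show that polynomials cannot detect the rotation.

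Hiding a vector by a rotation is the idea of \cite{BKW20}, and the role of matching two moments goes back to \cite{DKS17}. Spherical harmonics were used for low-degree bounds in \cite{JKMS25}. The proof of Theorem~\ref{thm:sdp} applies Gaussian comparison after message passing, as in \cite{Cel24}.

\section{Technical Preliminaries}

We write $\la\bx,\by\ra_N=\la\bx,\by\ra/N$, $\|\bx\|_N^2=\la\bx,\bx\ra_N$ and $\la\bx\ra_N=\frac1N\sum_ix_i$. The Euclidean norm is $|\bx|$, and $\|\cdot\|$ is the operator norm. Functions and products of vectors act entrywise. The vector $\bg\sim\mathsf N(0,I_N)$ is always independent of everything introduced before it. Limits of random quantities are in probability as $N\to\infty$, and ``with high probability'' means with probability tending to $1$.

We use two standard facts. First, $\|W\|\to2$. Second, a supremum of terms $\la W,A\ra+(\text{constant})$ over symmetric matrices with $\|A\|_F\le a$ is sub-Gaussian about its mean, with variance proxy $2a^2/N$.

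\begin{proposition}\label{prop:SF}
Let $\bx(\omega)\in\R^N$ and $R(\omega)\in\R$ be bounded functions of an index $\omega$. Then
\[
\E\sup_\omega\Big\{\tfrac12\la\bx,W\bx\ra_N+R\Big\}\le\E\sup_\omega\Big\{\|\bx\|_N\la\bg,\bx\ra_N+R\Big\}.
\]
\end{proposition}

\begin{proof}
Between $\bx$ and $\bx'$, the variance of the increment on the right exceeds that on the left by
\[
N^{-3}\Big[\tfrac12\big(|\bx|^2-|\bx'|^2\big)^2+\big(|\bx||\bx'|-\la\bx,\bx'\ra\big)^2\Big]\ge0.
\]
Apply the Sudakov--Fernique inequality for processes with equal means \cite{Vit00}.
\end{proof}

We next recall approximate message passing (AMP). Let the labels $u_1,\dots,u_N$ be either i.i.d.\ vectors with finite second moment, or deterministic with finitely many values and convergent frequencies. Let $\bz^0$ have i.i.d.\ centered Gaussian entries, with $\bu,\bz^0,W$ independent. Let $f(u,z)$ be Lipschitz (only in $z$, if there are finitely many labels). With $\bm^{-1}=0$, define
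\begin{equation}\label{eq:AMP}
\bm^k=f(\bu,\bz^k),\qquad\bz^{k+1}=W\bm^k-b_k\bm^{k-1},\qquad b_k=\E\,\partial_zf(u,Z^k).
\end{equation}
Here $(u,Z^0)$ has the limiting law of $(u_i,z_i^0)$. The sequence $(Z^k)_{k\ge1}$ is centered Gaussian and independent of $(u,Z^0)$, with $\E[Z^{k+1}Z^{l+1}]=\E[f(u,Z^k)f(u,Z^l)]$.

\begin{proposition}[State evolution {\cite{Bol14,JM13,BMN20}}]\label{prop:SE}
For fixed $k$, the empirical law of $(u_i,z_i^0,\dots,z_i^k)$ converges in quadratic Wasserstein distance to the law of $(u,Z^0,\dots,Z^k)$.
\end{proposition}

\begin{proposition}[Gaussian conditioning {\cite{Bol14}}]\label{prop:cond}
Let $\cT=(\bu,\bz^0,W\bm^0,\dots,W\bm^k)$, and let $P$ be the projection onto the orthogonal complement of $\bm^0,\dots,\bm^k$. Then $L=W-PWP$ is a function of $\cT$. Given $\cT$, the matrix $W$ has the law of $L+P\tW P$ for an independent GOE matrix $\tW$.
\end{proposition}

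We call $\cT$ the \emph{transcript}. Note that $L$ has rank at most $2k+2$ and $\|L\|\le2\|W\|$.

\section{The Certificate}

Let $\bnu=(\nu_1,\dots,\nu_N)$ be probability measures on $\Sigma$, with means $\bm$ and standard deviations $\btau$. The finite-$N$ analog of \eqref{eq:C} is
\[
\sC_N(\bnu)=V\Big(\frac1N\sum_i\int\phi(h_i,s)\,\nu_i(\mathrm ds)\Big)+\tfrac12\la\bm,W\bm\ra_N+\|\btau\|_N\la\btau\ra_N.
\]

\begin{lemma}\label{lem:max}
For every $\delta>0$, we have $\max_\bnu\sC_N(\bnu)\le\CERT+\delta$ with high probability.
\end{lemma}

\begin{proof}
Condition on $\bh$. The maximum concentrates about its mean. By Proposition~\ref{prop:SF}, we may bound that mean by replacing $\frac12\la\bm,W\bm\ra_N$ with $\|\bm\|_N\la\bg,\bm\ra_N$.

Let $\Delta_N$ be the Wasserstein-$1$ distance between the empirical law of $(h_i,g_i)$ and $\cL\otimes\mathsf N(0,1)$, so that $\E\Delta_N\to0$. Given $(\bh,\bg)$, an optimal coupling provides a uniform index $I\in[N]$ and a pair $(h,Z)$ with $\E|(h,Z)-(h_I,g_I)|=\Delta_N$. For any $\bnu$, the triple $(h,Z,\nu_I)$ is a trial. Its value differs from the modified functional at $\bnu$ by $O(\Delta_N)$. Hence the modified maximum is at most $\CERT+O(\Delta_N)$.
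\end{proof}

\begin{lemma}\label{lem:flat}
For every $\delta>0$ with $1/\delta\in\mathbb N$, there is $\eta>0$ such that the following holds with high probability. Every $C\succeq0$ with diagonal entries $C_{ii}=\tau_i^2$, where $\tau_i\in[0,1]$, satisfies
\[
\frac{\la W,C\ra}{2N}\le\|\btau\|_N\la\btau\ra_N+4\delta+\frac{2\|C\|_F^2}{\eta N^2}.
\]
\end{lemma}

\begin{proof}
Fix $\bbt\in\{\delta,2\delta,\dots,1\}^N$. Put $\bpsi=\bbt/\|\bbt\|_N$, $\beta=\la\bpsi\ra_N$ and $D=\operatorname{diag}(\beta+1/\bpsi)$. For $\|\bx\|_N=1$, completing the square gives
\[
2\la\bg,\bx\ra_N-\la\bx,D\bx\ra_N\le\la\bpsi\bg^2\ra_N-\beta.
\]
The right side has mean zero, so $\E\lambda_{\max}(W-D)\le0$ by Proposition~\ref{prop:SF}. By concentration, $\E\lambda_{\max}(W-D)_+=O(N^{-1/2})$.

Let $S(\bbt)$ be the supremum of $\la W,C\ra/2N$ over $C\succeq0$ with $C_{ii}\le\bar\tau_i^2$ and $\|C\|_F^2\le\eta N^2$. Since $\sum_iD_{ii}\bar\tau_i^2=2N\|\bbt\|_N\la\bbt\ra_N$, we get
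\[
\E S(\bbt)\le\|\bbt\|_N\la\bbt\ra_N+O(N^{-1/2}).
\]
Moreover $S(\bbt)$ exceeds its mean by $\delta$ with probability at most $e^{-\delta^2N/\eta}$. Choose $\eta$ with $\delta^2/\eta>\log(1/\delta)$, and take a union bound over the $\delta^{-N}$ choices of $\bbt$.

Rounding $\btau$ up to the grid increases $\|\btau\|_N\la\btau\ra_N$ by at most $2\delta$. This proves the claim when $\|C\|_F^2\le\eta N^2$. Otherwise it follows from $\la W,C\ra\le\|W\|\tr C\le3N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Fix $\delta>0$ with $1/\delta\in\mathbb N$, an integer $\ell$, and $B>\E\max_s|\phi(h,s)|_\infty$. Let $\Lambda$ be the Lipschitz constant of $V$ in the sup norm. If $\|W\|>3$ or $\frac1N\sum_i\max_s|\phi(h_i,s)|_\infty>B$, output $+\infty$. This has vanishing probability.

Otherwise, for each $y\in\delta\mathbb Z^d$ with $|y|_\infty\le B+\delta$, consider the following program. Its variables are consistent probability distributions of $(x_i)_{i\in T}$ on $\Sigma^T$, for all $|T|\le\ell+2$. Write $\widetilde\E$ for expectations under them. For each $|S|\le\ell$ and $a\in\Sigma^S$, we require
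\[
\widetilde\E\Big[1_{x_S=a}\tbinom1\bx\tbinom1\bx^{\!\top}\Big]\succeq0,\qquad
\big|\widetilde\E\big[1_{x_S=a}(\bar\phi(\bx)-y)\big]\big|_\infty\le\delta\,\widetilde\E[1_{x_S=a}].
\]
Let $v(y)$ be the maximum of $\frac12\widetilde\E\la\bx,W\bx\ra_N$, with $v(y)=-\infty$ if the program is infeasible. This is a semidefinite program of size $N^{O(\ell)}$. Output
\[
\mathsf U=\max_y\{v(y)+V(y)\}+\Lambda\delta.
\]
The point mass at any $\bx$ is feasible for the grid point nearest to $\bar\phi(\bx)$. Hence $\mathsf U\ge\OPT$ always.

Now fix a feasible solution. Let $C^{S,a}\succeq0$ be the covariance matrix of $\bx$ given $x_S=a$, and put $J(S)=\frac1N\E_a\tr C^{S,a}\in[0,1]$. The law of total variance and Cauchy--Schwarz give
\[
J(S)-J(S\cup\{j\})\ge\frac1N\sum_i\E_a\big(C^{S,a}_{ij}\big)^2.
\]
So the best $j$ lowers $J$ by at least $\E_a\|C^{S,a}\|_F^2/N^2$. Adding indices greedily, we find $S$ with $|S|<\ell$ and $\E_a\|C^{S,a}\|_F^2\le N^2/\ell$.

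Let $\bnu^a$ be the one-site marginals given $x_S=a$, with means $\bm^a$. Then $\widetilde\E[\bx\bx^\top]=\E_a[\bm^a(\bm^a)^\top+C^{S,a}]$, and the argument of $V$ in $\sC_N(\bnu^a)$ is within $\delta$ of $y$. On the event of Lemma~\ref{lem:flat}, therefore,
\[
v(y)+V(y)\le\max_\bnu\sC_N(\bnu)+(\Lambda+4)\delta+\frac2{\eta\ell}.
\]
Apply Lemma~\ref{lem:max}, taking $\delta$ small and then $\ell$ large.
\end{proof}

\section{The Two-Phase Construction}

\subsection{Phase 1: The Root of a Trial}

Given a trial, put $q=\E[m^2]$. Expand $\E[m\mid h,Z]=\sum_nc_n(h)\mathsf h_n(Z)$ in orthonormal Hermite polynomials, and define
\[
\varphi(s)=\sum_{n\ge0}s^n\,\E[c_n(h)^2],\qquad s\in[0,1].
\]
If $m$ is a function of $(h,Z)$, then $\varphi(s)=\E[m(h,Z_1)m(h,Z_2)]$ for standard Gaussians $Z_1,Z_2$ with correlation $s$.

\begin{definition}
A trial is \emph{stable} if $\nu$ is a function of $(h,Z)$, and either $q=0$ or $\varphi(s)>sq$ for all $s\in[0,1)$.
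\end{definition}

\begin{lemma}\label{lem:root}
Let $Z^\perp$ be an independent standard Gaussian, and put $Z_t=\sqrt t\,Z+\sqrt{1-t}\,Z^\perp$. Every trial has a smallest $t\in[0,1]$ with $\varphi(t)=tq$. For this $t$, the trial $(h,Z_t,\nu_t)$ with $\nu_t=\E[\nu\mid h,Z_t]$ is stable, and $\sC(\nu_t)\ge\sC(\nu)$.
\end{lemma}

\begin{proof}
The function $\varphi$ is continuous, with $\varphi(0)\ge0$ and $\varphi(1)\le q$. So $t$ exists, and $\varphi(s)>sq$ for $s<t$. The mean of $\nu_t$ is $m_t=\E[m\mid h,Z_t]$, and $\E[m_t^2]=\varphi(t)=tq$. The new trial has overlap function $s\mapsto\varphi(st)$, so it is stable.

The first term of \eqref{eq:C} is unchanged. Since $\E[Z_tm_t]=\sqrt t\,\E[Zm]$, the second term becomes $t\sqrt q\,\E[Zm]$.

For the third term, put $\kappa^2=\E[\tau^2]$ and $\sigma^2=\Var(m\mid h,Z_t)$. The variance of $\nu_t$ is $\tau_t^2=\E[\tau^2\mid h,Z_t]+\sigma^2$, and $\E[\sigma^2]=(1-t)q$. Cauchy--Schwarz in $\R^2$ and Jensen's inequality give
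\[
\sqrt{\E[\tau_t^2]}\;\E[\tau_t]\ge\kappa\,\E[\tau]+\sqrt{(1-t)q}\;\E[\sigma].
\]
The variable $Z'=\sqrt{1-t}\,Z-\sqrt t\,Z^\perp$ is a standard Gaussian independent of $(h,Z_t)$. By conditional Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\E[\sigma]\ge\E[Z'm]=\sqrt{1-t}\;\E[Zm].
\end{equation}
Thus the third term gains at least $(1-t)\sqrt q\,\E[Zm]$, which is what the second term lost.
\end{proof}

Consider a stable trial with $q>0$, in which $\nu$ is a Lipschitz function of $(h,Z)$. Take $\bz^0\sim\mathsf N(0,qI_N)$ and $b=\E[Zm]/\sqrt q$, and iterate
\begin{equation}\label{eq:phase1}
\bnu^k=\nu(\bh,\bz^k/\sqrt q),\qquad\bm^k=m(\bh,\bz^k/\sqrt q),\qquad\bz^{k+1}=W\bm^k-b\,\bm^{k-1}.
\end{equation}

\begin{lemma}\label{lem:converge}
Let $s_0=0$ and $s_{k+1}=\varphi(s_k)/q$. Then $s_k\uparrow1$. For $k\ge1$,
\[
\|\bm^k-\bm^{k-1}\|_N^2\to2q(1-s_k),\qquad\sC_N(\bnu^k)\to\sC(\nu)-(1-s_k)\,bq.
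\]
\end{lemma}

\begin{proof}
The map $\varphi/q$ is continuous and non-decreasing, and by stability its only fixed point is $1$. Hence $s_k\uparrow1$. By induction, the state evolution has $\E[(Z^k)^2]=q$ and $\E[Z^kZ^{k+1}]=qs_k$. Gaussian integration by parts shows that $b_k=b$ in \eqref{eq:AMP}.

Proposition~\ref{prop:SE} now gives $\la\bm^k,\bm^{k-1}\ra_N\to qs_k$ and $\la\bm^k,\bz^{k+1}\ra_N\to bqs_k$. By \eqref{eq:phase1}, $\frac12\la\bm^k,W\bm^k\ra_N\to bqs_k$. The other two terms of $\sC_N(\bnu^k)$ converge to the corresponding terms of $\sC(\nu)$.
\end{proof}

A \emph{profile} is a list $t_1,\dots,t_K\in(0,1]$. We use it together with a partition of $[N]$ into blocks $I_1,\dots,I_K$, whose sizes $N_j$ are within $1$ of $N/K$. Let $\bbt$ be the vector equal to $t_j$ on $I_j$, and put
\[
\mathsf e=\Big(\frac1K\sum_jt_j^2\Big)^{1/2}\cdot\frac1K\sum_jt_j.
\]

\begin{lemma}\label{lem:phase1}
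For every $\eps>0$, there are $M\ge2$, a profile, and an AMP transcript $\cT$ of fixed length $k$ with the following property. The transcript determines measures $\bnu$ with mean $\bm=\bm^k$, and a partition into blocks, such that with high probability
\begin{equation}\label{eq:good}
\sC_N(\bnu)\ge\CERT-\eps,\qquad\min_i\tau_i\ge2/M,\qquad\|\btau-\bbt\|_N\le\eps/M.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:root}, some trial of the form $\nu(h,Z)$ has value above $\CERT-\eps/2$. The value is continuous under $L^2$ convergence of the weights of $\nu$. So we may assume that these weights are Lipschitz and bounded away from zero.

Apply Lemma~\ref{lem:root} again. It replaces $\nu$ by a Gaussian average, which keeps both properties and is stable. The lower bound on the weights determines $M$. If $q>0$, take $\bnu=\bnu^k$ for large $k$ and use Lemma~\ref{lem:converge}. If $q=0$, take $k=0$ and $\bnu=\nu(\bh,\bz^0)$ with $\bz^0\sim\mathsf N(0,I_N)$, so that $\bm=0$.

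Form the blocks by sorting the $\tau_i$. The sorted vector converges in $L^2$ to the quantile function of $\tau$. Let $t_j$ be the average of that function over $[\frac{j-1}K,\frac jK]$, and take $K$ large.
\end{proof}

\subsection{Phase 2: A Linear Incremental Iteration}

Fix a profile and a partition. Write $\bw_j\in\R^{N_j}$ for the restriction of $\bw$ to $I_j$. Let $G=\prod_jO(N_j)$ be the group of block diagonal orthogonal matrices. Its elements commute with multiplication by $\bbt$.

\begin{lemma}\label{lem:linear}
Let $\tW$ be a GOE matrix, and fix $T\in\mathbb N$. There is a matrix $A=A(\tW)$ such that $\bw=A\bg$ satisfies
\[
|\bw_j|^2/N_j\to1\quad\text{for all }j,\qquad\tfrac12\la\bbt\bw,\tW(\bbt\bw)\ra_N\to(1-1/T)\,\mathsf e.
\]
Moreover $\|A\|=O(1)$ when $\|\tW\|\le3$, and $A(U\tW U^\top)=UA(\tW)U^\top$ for $U\in G$.
\end{lemma}

\begin{proof}
Put $\kappa^2=\frac1K\sum_jt_j^2$, $\bpsi=\bbt/\kappa$ and $\beta=\mathsf e/\kappa^2$. Then $\la\bpsi^2\ra_N\to1$ and $\la\bpsi\ra_N\to\beta$. Define
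\[
\bz^{-1}=0,\qquad\bz^0=\bg,\qquad\bz^{n+1}=\tW(\bpsi\bz^n)-\beta\,\bpsi\bz^{n-1},\qquad\bw=\frac1{\sqrt T}\sum_{n=0}^{T-1}\bz^n.
\]
Then $\bw=A\bg$, where $A$ is a fixed polynomial in $\tW$ and $\operatorname{diag}(\bpsi)$. This gives the last two claims.

In state evolution, $\E[Z^{n+1}Z^{l+1}]=\E[Z^nZ^l]$. So $Z^0,Z^1,\dots$ are i.i.d.\ standard Gaussians, independent of the label $\psi$. The first limit follows. For the second, with $Z^{-1}=0$,
\[
\la\bpsi\bw,\tW(\bpsi\bw)\ra_N\to\frac1T\sum_{l,n=0}^{T-1}\E\big[\psi Z^l(Z^{n+1}+\beta\psi Z^{n-1})\big]=2\beta\,\frac{T-1}T.\qedhere
\]
\end{proof}

\section{Hiding a Configuration by Rotation}

We now show that the Gaussian vector $\bw$ of Lemma~\ref{lem:linear} can be quietly exchanged for any bounded vector with independent standardized coordinates.

\begin{proposition}\label{prop:rotate}
Fix a profile, $M\ge1$ and $\eps,c_0>0$. There are $c>0$ and $\delta_N\to0$, depending only on these data, such that the following holds for large $N$ and every partition into blocks. Let $\by$ have independent coordinates with $\E y_i=0$, $\E y_i^2=1$ and $|y_i|\le M$. Let $\mathcal E\subset\R^N$ satisfy $\mathbb P[\by\notin\mathcal E]\le e^{-c_0N}$. Then there is a random pair $(W',\by')$, with $W'$ symmetric, such that almost surely
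\[
\by'\in\mathcal E,\qquad\|W'\|\le3,\qquad\tfrac12\la\bbt\by',W'(\bbt\by')\ra_N\ge\mathsf e-\eps.
\]
Moreover, if $\tW$ is a GOE matrix, then every polynomial $F$ of degree at most $cN$ satisfies
\[
|\E F(W')-\E F(\tW)|\le\delta_N\|F(\tW)\|_{L^2}.
\]
\end{proposition}

\subsection{Conditioned Rotations}

Give $\mathbb S=\prod_jS^{N_j-1}$ and $G$ their invariant probability measures. For $\ba\in\mathbb Z_{\ge0}^K$, let $\cH_\ba$ be the space of polynomials which are harmonic and homogeneous of degree $a_j$ in block $j$, for each $j$. Put $|\ba|=\sum_ja_j$ and $d_\ba=\dim\cH_\ba$.

We use the following classical facts \cite{AH12}. The spaces $\cH_\ba$ are pairwise inequivalent, absolutely irreducible representations of $G$, and $L^2(\mathbb S)$ is their orthogonal sum. If $\mathcal B_\ba$ is an orthonormal basis of $\cH_\ba$, then
\begin{equation}\label{eq:addition}
\sum_{p\in\mathcal B_\ba}p(\bu)p(\bu')=d_\ba\prod_j\E\Big(\rho_j+\mathrm i\sqrt{1-\rho_j^2}\;\vartheta_j\Big)^{a_j},\qquad\rho_j=\la\bu_j,\bu_j'\ra.
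\end{equation}
Here the $\vartheta_j$ are independent, and $\vartheta_j$ is one coordinate of a uniform point of $S^{N_j-2}$. This is the addition theorem combined with Laplace's integral. In particular $|p|\le\sqrt{d_\ba}\,\|p\|_{L^2(\mathbb S)}$ on $\mathbb S$ for all $p\in\cH_\ba$.

For a random point $\bu\in\mathbb S$, define
\[
\mathsf m_\ba(\bu)=\sum_{p\in\mathcal B_\ba}\big(\E p(\bu)\big)^2=\sup\Big\{\big(\E p(\bu)\big)^2:p\in\cH_\ba,\ \|p\|_{L^2(\mathbb S)}=1\Big\}.
\]

\begin{lemma}\label{lem:harmonic}
Let $\bu,\bv\in\mathbb S$ be independent. Given them, let $U_*$ be uniform on $\{U\in G:U\bu=\bv\}$. If $\Theta$ is a polynomial of degree at most $n$ in the entries of $U$, then
\[
\Big|\E\Theta(U_*)-\int_G\Theta\Big|^2\le\|\Theta\|_{L^2(G)}^2\sum_{0<|\ba|\le n}\frac{\mathsf m_\ba(\bu)\,\mathsf m_\ba(\bv)}{d_\ba}.
\]
\end{lemma}

\begin{proof}
Define an operator on $L^2(\mathbb S)$ by $(\mathsf T_\Theta p)(\bv)=\int_G\Theta(U)\,p(U^{-1}\bv)\,\mathrm dU$. Its kernel is the continuous function $\Theta_0(\bu,\bv)=\E[\Theta(U)\mid U\bu=\bv]$. It maps each $\cH_\ba$ to itself. By Schur orthogonality and Bessel's inequality,
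\begin{equation}\label{eq:bessel}
\sum_\ba d_\ba\,\big\|\mathsf T_\Theta|_{\cH_\ba}\big\|_{\mathrm{HS}}^2\le\|\Theta\|_{L^2(G)}^2.
\end{equation}

We claim that $\mathsf T_\Theta$ vanishes on $\cH_\ba$ when $|\ba|>n$. Let $\mathcal P$ be the space of polynomials of degree at most $n$ on $G$, with $G$ acting by left translation. For $p\in\cH_\ba$, the map $\Theta\mapsto\mathsf T_\Theta p$ from $\mathcal P$ to $\cH_\ba$ is equivariant, so it is zero or onto. Consider the circle in $G$ which rotates the first two coordinates of every block by a common angle. Its frequencies on $\mathcal P$ are at most $n$ in absolute value. The complexification of $\cH_\ba$ contains $\prod_j(u_{j,1}+\mathrm iu_{j,2})^{a_j}$, whose frequency has absolute value $|\ba|$. So the map is not onto, proving the claim.

Hence $\Theta_0(\bu,\bv)=\sum_{|\ba|\le n}\sum_{p,p'\in\mathcal B_\ba}\la\mathsf T_\Theta p,p'\ra\,p(\bu)p'(\bv)$ everywhere. The term $\ba=0$ equals $\int_G\Theta$. Take expectations using independence, and apply Cauchy--Schwarz with \eqref{eq:bessel}.
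\end{proof}

\subsection{Proof of Proposition~\ref{prop:rotate}}

Choose $T$ large and $\eta>0$ small in terms of $\eps$. Below, $C,c_1,c_2$ are positive constants depending only on the data of the proposition.

\paragraph{The source point.}
Call $\tW$ \emph{good} if $\|\tW\|\le3$ and, given $\tW$, the vector $\bw=A\bg$ of Lemma~\ref{lem:linear} satisfies
\begin{equation}\label{eq:wgood}
\big||\bw_j|^2-N_j\big|\le\eta N_j\quad\text{for all }j,\qquad\tfrac12\la\bbt\bw,\tW(\bbt\bw)\ra_N\ge\mathsf e-\eps/2
\end{equation}
with probability at least $1/2$. A GOE matrix is good with high probability, and by permutation invariance this is uniform over partitions. Sample $\tW$ conditioned to be good, and then $\bw$ conditioned on \eqref{eq:wgood}. Put $\bu_j=\bw_j/|\bw_j|$.

Fix a good $\tW$, and let $l=|\ba|\ge1$. Before conditioning, the inner product of $\bw_j$ with a fixed unit vector is centered Gaussian with variance $O(1)$. So for an independent copy $\bu'$ of $\bu$, we have $\E|\la\bu_j,\bu_j'\ra|^l\le(Cl/N)^{l/2}$. The same bound holds for $\E|\vartheta_j|^l$. By \eqref{eq:addition} and H\"older's inequality,
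\begin{equation}\label{eq:source}
\frac{\mathsf m_\ba(\bu)}{d_\ba}\le\E\prod_j\big(|\la\bu_j,\bu'_j\ra|+|\vartheta_j|\big)^{a_j}\le\Big(\frac{Cl}N\Big)^{l/2}.
\end{equation}

\paragraph{The target point.}
We move $\by$ to a product of spheres without changing its harmonic moments. Let $R_j^2=(1+\eta)N_j$. If $|\by_j|<R_j$, run an independent Brownian motion from $\by_j$, and let $\hat\by_j$ be the point where it hits the sphere of radius $R_j$. Otherwise put $\hat\by_j=\by_j$. By optional stopping in each block,
\[
\E p(\hat\by)=\E p(\by)\qquad\text{for all }p\in\cH_\ba.
\]
Let $\mathcal E'$ be the event that $\by\in\mathcal E$ and, for all $j$,
\[
\big||\by_j|^2-N_j\big|<\eta N_j,\qquad|\hat\by_j-\by_j|^2\le8\eta N_j.
\]
Its complement has probability at most $e^{-c_1N}$. Indeed, the first inequality follows from Hoeffding's inequality. Given it, except with exponentially small probability, the Brownian motion is outside the ball at time $4\eta$ and has stayed within distance $\sqrt{8\eta N_j}$ of its start until then.

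Let $(\by',\hat\by')$ have the law of $(\by,\hat\by)$ conditioned on $\mathcal E'$, independently of $(\tW,\bw)$. Put $\bv_j=\hat\by'_j/R_j$. We claim that
\begin{equation}\label{eq:target}
\mathsf m_\ba(\bv)\le(CN/l)^{l/3}\qquad\text{for }1\le l=|\ba|\le c_2N.
\end{equation}

Take $p\in\cH_\ba$ with $\|p\|_{L^2(\mathbb S)}=1$, and put $R^\ba=\prod_jR_j^{a_j}$. If $c_2$ is small, polar coordinates give
\[
\E[p(\bg)^2]=\prod_jN_j(N_j+2)\cdots(N_j+2a_j-2)\le(R^\ba)^2.
\]
Since $p$ is harmonic and homogeneous, it is a combination of the Hermite products $\prod_i\mathsf h_{n_i}(y_i)$ with $\sum_in_i=l$. By Cauchy--Schwarz and independence,
\[
|\E p(\by)|^2\le(R^\ba)^2\Lambda_l,\qquad\Lambda_l=\sum_{n_1+\dots+n_N=l}\ \prod_i\big(\E\mathsf h_{n_i}(y_i)\big)^2.
\]
The moment assumptions give $\E\mathsf h_1(y_i)=\E\mathsf h_2(y_i)=0$. Cram\'er's inequality for Hermite polynomials gives $|\mathsf h_n(y_i)|\le B=2e^{M^2/4}$ for all $n$. Thus for $0<s\le1/2$,
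\[
\Lambda_ls^l\le\Big(1+\frac{B^2s^3}{1-s}\Big)^N\le e^{2B^2Ns^3}.
\]
Taking $s=(l/N)^{1/3}$ yields $\Lambda_l\le e^{2B^2l}(N/l)^{l/3}$.

Finally $|\hat\by_j|\le MR_j$ always, so $|p(\hat\by)|\le\sqrt{d_\ba}\,M^lR^\ba$. Removing the complement of $\mathcal E'$ therefore gives
\[
|\E p(\bv)|\le2\Big(\Lambda_l^{1/2}+e^{-c_1N}M^l\sqrt{d_\ba}\Big).
\]
Since $d_\ba\le\binom{N+l}l$, the last term is at most $1$ if $c_2$ is small. This proves \eqref{eq:target}.

\paragraph{The rotation.}
Let $U_*$ be uniform on $\{U\in G:U\bu=\bv\}$, and put $W'=U_*\tW U_*^\top$. Then $\|W'\|\le3$ and $\by'\in\mathcal E$. Since $(U_*\bw)_j=|\bw_j|\bv_j$, we have $\|U_*\bw-\by'\|_N=O(\sqrt\eta)$, with an absolute constant. Also $U_*$ commutes with multiplication by $\bbt$. So \eqref{eq:wgood} gives the required energy when $\eta$ is small.

Let $F$ have degree at most $cN$. Then $\Theta(U)=F(U\tW U^\top)$ has degree at most $2cN$. There are at most $K^l$ indices $\ba$ with $|\ba|=l$. For small $c$, Lemma~\ref{lem:harmonic} with \eqref{eq:source} and \eqref{eq:target} gives, for every good $\tW$,
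\[
\Big|\E[F(W')\mid\tW]-\int_G\Theta\Big|^2\le\|\Theta\|_{L^2(G)}^2\sum_{1\le l\le2cN}\Big(\frac{Cl}N\Big)^{l/6}\le CN^{-1/6}\|\Theta\|_{L^2(G)}^2.
\]
Under the unconditioned GOE law, invariance gives $\E\int_G\Theta=\E F(\tW)$ and $\E\|\Theta\|^2_{L^2(G)}=\E F(\tW)^2$. To remove the conditioning, note that for any random variable $\xi$ and any event $\mathcal G$ of probability $1-\pi\ge1/2$,
\begin{equation}\label{eq:uncond}
\big|\E[\xi\mid\mathcal G]-\E\xi\big|\le2\sqrt\pi\,\|\xi\|_{L^2}.
\end{equation}
Applying this to $\xi=\int_G\Theta$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:plant}}

Take the transcript $\cT$ of Lemma~\ref{lem:phase1}, with $L$ and $P$ as in Proposition~\ref{prop:cond}. Let $\mathcal G$ be the event that \eqref{eq:good} holds, $\|L\|\le6$, and $\|\bh\|_N^2\le\E[h^2]+1$. This event is determined by $\cT$ and holds with high probability. Sample $\cT$ conditioned on $\mathcal G$.

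Given $\cT$, let $x_i\sim\nu_i$ be independent, and put $\by=(\bx-\bm)/\btau$. The coordinates of $\by$ are standardized and bounded by $M$. Let $\Pi$ be the projection onto the span of $\bm^0,\dots,\bm^k$ and the range of $L$. It has rank at most $3k+3$. Let $\mathcal E$ be the set of $\by$ for which $\bx=\bm+\btau\by$ lies in $\Sigma^N$ and
\[
\|\Pi(\bx-\bm)\|_N\le\eps,\qquad\Big|\bar\phi(\bx)-\frac1N\sum_i\int\phi(h_i,s)\,\nu_i(\mathrm ds)\Big|_\infty\le\eps.
\]
By Hoeffding's inequality, $\mathbb P[\by\notin\mathcal E\mid\cT]\le e^{-c_0N}$ for large $N$, with $c_0>0$ uniform on $\mathcal G$. Take $(W',\by')$ from Proposition~\ref{prop:rotate}. We define $\mathbb P_N$ to be the law of $(W^*,\bh)$, where
\[
W^*=L+PW'P.
\]

Put $\bv=\btau\by'$ and $\bx=\bm+\bv\in\Sigma^N$. Since $P\bm=0$ and $L\bm=W\bm$,
\[
\la\bx,W^*\bx\ra_N=\la\bm,W\bm\ra_N+\la2\bm+\bv,L\bv\ra_N+\la P\bv,W'P\bv\ra_N.
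\]
We have $\|L\bv\|_N\le6\eps$ and $\|P\bv-\bbt\by'\|_N\le2\eps$. Also $\mathsf e\ge\|\btau\|_N\la\btau\ra_N-O(\eps)$. Hence, almost surely,
\[
\OPT(W^*,\bh)\ge\sC_N(\bnu)-O(\eps)\ge\CERT-O(\eps).
\]
The implied constants depend only on $V$, so rescaling $\eps$ gives the first claim.

Now let $F$ have degree at most $cN$. For fixed $\cT$, the function $F_\cT(B)=F(L+PBP,\bh)$ is a polynomial in $B$ of degree at most $cN$. By Propositions~\ref{prop:rotate} and~\ref{prop:cond}, on $\mathcal G$ we have
\[
\big|\E[F(W^*,\bh)\mid\cT]-\E[F(W,\bh)\mid\cT]\big|\le\delta_N\,\E[F(W,\bh)^2\mid\cT]^{1/2}.
\]
Average over $\cT$ conditioned on $\mathcal G$, and apply \eqref{eq:uncond} to $\xi=\E[F(W,\bh)\mid\cT]$. This gives the second claim, with a new sequence $\delta_N\to0$.\qed

\section{The Basic Relaxation for Ising Spins}

Throughout this section the model is \eqref{eq:SK}, so that $\tau^2=1-m^2$.

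\subsection{A Primal Solution}

\begin{lemma}\label{lem:primal}
For every $\eps>0$, we have $\SDP(W,\bh)\ge\CERT-O(\eps)$ with high probability.
\end{lemma}

\begin{proof}
Take the transcript of Lemma~\ref{lem:phase1}, and write $W=L+P\tW P$. Let $A=A(\tW)$ be given by Lemma~\ref{lem:linear} with $T\ge1/\eps$. Put $B=\operatorname{diag}(\bbt)A$.

Quadratic forms in $\bg$ with bounded operator norm concentrate about their traces. So Lemma~\ref{lem:linear} shows that $\la\tW,BB^\top\ra/2N\to(1-1/T)\mathsf e$, and that each diagonal block of $AA^\top$ has normalized trace tending to $1$. These blocks have bounded norm and orthogonally invariant laws. Hence $\frac1N\sum_i|(AA^\top)_{ii}-1|\to0$. Also $W-\tW$ has bounded rank and norm, so $\la W-\tW,BB^\top\ra=O(1)$.

The pair $(X,\bu)=(\bm\bm^\top+BB^\top,\bm)$ therefore has normalized objective at least $\sC_N(\bnu)-O(\eps)$. To make it feasible, rescale each row of the matrix $(\bm,B)$ to unit length. This changes the matrix by $O(\eps\sqrt N)$ in Frobenius norm. Since $\|W\|$ and $\|\bh\|_N$ are bounded, the normalized objective changes by $O(\eps)$.
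\end{proof}

If $\cL=\delta_0$, then $m=0$ shows that $\CERT\ge1$, while $\SDP\le\|W\|/2\to1$. With Lemma~\ref{lem:primal}, this proves Theorem~\ref{thm:sdp} at zero field. In the next two subsections we assume $\cL\ne\delta_0$.

\subsection{The Fixed Point Equations}

Put $\kappa=\sqrt{1-q}$ and $R=r/\kappa$. We regard
\[
m=f(x),\qquad\tau=\sqrt{1-m^2},\qquad\psi=\tau/\kappa,\qquad J=(1+R\tau^3)^{-1}
\]
as functions of $x$. Inside expectations they are evaluated at $x=h+\sqrt qZ$. The definition of $f$ says that $x=(r+1/\psi)m$. Differentiating gives
\begin{equation}\label{eq:derivs}
m'=\psi\tau^2J,\qquad(m\psi)'=\psi^2J(2\tau^2-1),\qquad\psi''=\psi^3J^2(3m^2J-1).
\end{equation}
With $\beta=\E\psi$ and $b=\E m'$, the equations \eqref{eq:fixed} become
\begin{equation}\label{eq:fixed2}
\E[\psi^2]=1,\qquad r=\beta-b.
\end{equation}

\begin{lemma}\label{lem:exist}
The equations \eqref{eq:fixed2} have a solution with $q\in(0,1)$ and $r>0$. For every such solution, the trial with mean $m=f(h+\sqrt qZ)$ is stable.
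\end{lemma}

\begin{proof}
Consider the continuous functions $\E[\psi^2]-1$ and $\beta-b-r$ of $(\kappa,r)\in[\kappa_0,1]\times[0,2/\kappa_0]$.

At $\kappa=1$, the first is negative because $\cL\ne\delta_0$. For every $r$ we have $\psi^2\ge1/(\kappa^2+x^2)$. The expectation of this bound diverges as $\kappa\to0$, by Fatou's lemma. So the first function is positive at $\kappa=\kappa_0$ if $\kappa_0$ is small.

At $r=0$, the second function equals $\E[m^2\psi]>0$. At $r=2/\kappa_0$ it is negative. The Poincar\'e--Miranda theorem gives a common zero, which must be interior.

Finally, $\varphi$ is convex with $\varphi(1)=q$ and $\varphi'(1)=q\,\E[(m')^2]<q\,\E[\psi^2]=q$. Hence $\varphi(s)>sq$ for $s<1$.
\end{proof}

Fix a solution from now on. The next inequality will rule out an outlying eigenvalue in the dual certificate.

\begin{lemma}\label{lem:outlier}
There is $\theta\in\R$ such that
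\[
\Xi(\theta):=\E[\psi'']-2\theta\big(1-\E[(m\psi)']\big)+\theta^2\,\E[m^2\psi]\le0.
\]
\end{lemma}

\begin{proof}
\emph{Case $R\le8$.} By \eqref{eq:derivs}, $\psi-m'=m^2\psi+r\psi^2\tau^4J$. So \eqref{eq:fixed2} gives
\[
\E[m^2\psi]=r\,\E[\psi^2(1-\tau^4J)].
\]
Substitute this and \eqref{eq:derivs} into $\Xi$, and use $1-2\tau^2+\tau^4=m^4$. The result is
\[
\Xi(2/r)=\frac1r\,\E\Big[\psi^2J\big(R\tau J(3m^2J-1)-4m^4\big)\Big].
\]
Now $3m^2J-1\le\frac94m^4J^2$. With $y=R\tau^3$, we also have
\[
R\tau J^3=R^{2/3}\,\frac{y^{1/3}}{(1+y)^3}\le4\cdot\frac{256}{729},
\]
the maximum over $y$ being at $y=1/8$. Hence $R\tau J(3m^2J-1)\le\frac{256}{81}m^4\le4m^4$, and $\Xi(2/r)\le0$.

\emph{Case $R>8$.} Since $2\tau^2-1\le\tau^4\le\tau^3$, we have $J(2\tau^2-1)\le1/(1+R)$. Thus $1-\E[(m\psi)']\ge8/9$. Gaussian integration by parts and Cauchy--Schwarz give
\[
q\,\E[\psi'']=\E[(Z^2-1)(\psi-\beta)]\le\sqrt{2(1-\beta^2)}.
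\]
Since $\psi$ is a decreasing function of $m^2$, we also have $\E[m^2\psi]\le q\beta$. Therefore
\[
\E[\psi'']\,\E[m^2\psi]\le\beta\sqrt{2(1-\beta^2)}\le\frac1{\sqrt2}<\Big(\frac89\Big)^2.
\]
So the quadratic $\Xi$ has positive discriminant.
\end{proof}

\subsection{A Dual Solution}

Run \eqref{eq:phase1} for the trial of Lemma~\ref{lem:exist}, so that $\bm^k=f(\bh+\bz^k)$. Fix $k\ge1$, and put
\[
\bz=\bz^{k+1},\qquad\bpsi=\psi(\bh+\bz),\qquad D=\operatorname{diag}(\beta+1/\bpsi),\qquad\eps_k=\sqrt{1-s_k}.
\]
These vectors and the matrix $D$ are determined by the transcript $\cT$ of Proposition~\ref{prop:cond}. Constants implied by $O(\cdot)$ below do not depend on $k$.

\begin{lemma}\label{lem:dual}
We have $\lambda_{\max}(W-D)\le O(\eps_k)+o(1)$ in probability.
\end{lemma}

\begin{proof}
We first identify $L$. Let $\mathsf M=(\bm^0,\dots,\bm^k)$ and $\mathsf Z=(\bz^1,\dots,\bz^{k+1})$, with columns indexed by $0,\dots,k$. The matrix $\Gamma=\lim\mathsf M^\top\mathsf M/N$ is the covariance of $(Z^1,\dots,Z^{k+1})$. It is nonsingular by induction. Indeed, if $(Z^0,\dots,Z^n)$ is nondegenerate, then $f(h+Z^n)$ is not a function of $(h,Z^0,\dots,Z^{n-1})$, because $f$ is strictly increasing.

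Let $\mathsf S$ be the shift matrix for which $\mathsf M\mathsf S=(0,\bm^0,\dots,\bm^{k-1})$. The iteration says that $W\mathsf M=\mathsf Z+b\,\mathsf M\mathsf S$. Gaussian integration by parts gives $\mathsf Z^\top\mathsf M/N\to b\,\Gamma\mathsf S$. So the symmetric matrix
\[
L_0=\frac1N\big(\mathsf Z\Gamma^{-1}\mathsf M^\top+\mathsf M\Gamma^{-1}\mathsf Z^\top\big)
\]
satisfies $\|(L-L_0)\mathsf M\|=o(\sqrt N)$ and $P(L-L_0)P=0$. Hence $\|L-L_0\|\to0$.

Condition on $\cT$ and apply Proposition~\ref{prop:SF} to $\tW$. Both suprema in that comparison concentrate about their conditional means. It thus suffices to bound in probability the supremum over $\|\bx\|_N=1$ of
\begin{equation}\label{eq:postSF}
\la\bx,(L_0-D)\bx\ra_N+2\|P\bx\|_N\la\bg,\bx\ra_N.
\end{equation}
Here we also used $\|(I-P)\bg\|_N\to0$.

Let $\alpha=\Gamma^{-1/2}\mathsf M^\top\bx/N$. Then $|\alpha|^2+\|P\bx\|_N^2=1+o(1)$ uniformly in $\bx$, and \eqref{eq:postSF} equals
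\[
2\big\la\mathsf Z\Gamma^{-1/2}\alpha+\|P\bx\|_N\,\bg,\ \bx\big\ra_N-\la\bx,D\bx\ra_N.
\]
The empirical law of the rows of $(\bh,\mathsf Z\Gamma^{-1/2},\bg)$ converges to that of $h$ together with an independent standard Gaussian vector. Let $\omega$ be the last column of $\Gamma^{1/2}$ divided by $\sqrt q$. It is a unit vector, and with $\gamma=\la\bm^k,\bx\ra_N$ we have
\[
\mathsf Z\Gamma^{-1/2}\omega=\bz/\sqrt q,\qquad\la\alpha,\omega\ra=\gamma/\sqrt q.
\]
Splitting $\alpha$ along $\omega$ therefore gives
\[
\mathsf Z\Gamma^{-1/2}\alpha+\|P\bx\|_N\,\bg=\frac\gamma q\,\bz+\boldsymbol\zeta.
\]
The vector $\boldsymbol\zeta$ is a linear combination of the columns of $\mathsf Z$ and $\bg$. The same combination in state evolution is a centered Gaussian independent of $(h,Z^{k+1})$, with variance $1-\gamma^2/q+o(1)$.

Take $\theta$ from Lemma~\ref{lem:outlier}. Add $2\theta\gamma\la\bm^k,\bx\ra_N-2\theta\gamma^2=0$, and complete the square in each coordinate. This bounds \eqref{eq:postSF} by
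\[
\Big\la\bpsi\,\big(\gamma(\bz/q+\theta\bm^k)+\boldsymbol\zeta\big)^2\Big\ra_N-2\theta\gamma^2-\beta.
\]
Since $\psi$ is bounded, Lemma~\ref{lem:converge} lets us replace $\bm^k$ by $\bm^{k+1}=f(\bh+\bz)$ here, at cost $O(\eps_k)+o(1)$. The resulting expression depends on $\bx$ only through finitely many bounded coefficients, and is quadratic in them. So state evolution applies uniformly in $\bx$. Up to $o(1)$, the expression equals
\[
\gamma^2\,\E\big[\psi\,(Z/\sqrt q+\theta m)^2\big]+\Big(1-\frac{\gamma^2}q\Big)\beta-2\theta\gamma^2-\beta=\gamma^2\,\Xi(\theta)\le0.
\]
The equality follows from Gaussian integration by parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Put $\bm=\bm^{k+1}$ and $\be=(W-D)\bm+\bh$. The identities $x=(r+1/\psi)m$ and $\beta=r+b$ give $D\bm=\bh+\bz+b\,\bm$. Hence
\[
\be=W(\bm^{k+1}-\bm^k)+b\,(\bm^{k-1}-\bm^{k+1}),\qquad\|\be\|_N\le O(\eps_k)+o(1).
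\]
For any feasible $(X,\bu)$, the matrix $Y=X-\bu\bu^\top+(\bu-\bm)(\bu-\bm)^\top$ satisfies $Y\succeq0$ and $\tr Y\le4N$. Expanding, and using $X_{ii}=1$,
\[
\tfrac12\la W,X\ra+\la\bh,\bu\ra=\tfrac12\tr D+\tfrac12\la\bh,\bm\ra+\tfrac12\la W-D,Y\ra+\la\bu-\tfrac12\bm,\be\ra.
\]
Since $1/\psi\le\kappa+|x|$, state evolution applies to $\tr D/N$. With Lemma~\ref{lem:dual}, we obtain
\[
\SDP(W,\bh)\le\tfrac12\E[\beta+1/\psi]+\tfrac12\E[hm]+O(\eps_k)+o(1).
\]
To evaluate the constant, write $1=m^2+\tau^2$ and compute
\[
\E[(\beta+1/\psi)m^2]=\E[(h+\sqrt qZ)m]+bq=\E[hm]+2bq,\qquad\E[(\beta+1/\psi)\tau^2]=2\kappa\,\E\tau.
\]
So the constant is $\E[hm]+bq+\kappa\,\E\tau$. This is the right side of \eqref{eq:value}. It is also the value of a trial, and so is at most $\CERT$. Letting $k\to\infty$ and comparing with Lemma~\ref{lem:primal} proves both the convergence and \eqref{eq:value}.
\end{proof}

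\subsection{Proofs of Corollaries~\ref{cor:gap} and~\ref{cor:sync}}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The first inequality is Proposition~\ref{prop:SF} applied on $\{-1,1\}^N$.

For the second, the trial $m=\operatorname{sign}(h+Z)$ has $q=1$ and value $\E|h+Z|$. The density of $h+Z$ is continuous and positive at $0$. So $1-\varphi(s)\ge c\sqrt{1-s}$ for some $c>0$ and all $s$ near $1$, and the number $t$ in Lemma~\ref{lem:root} is less than $1$. Given $(h,Z_t)$, the variable $m$ is then a non-constant two-valued function of $Z'$. It is not affine in $Z'$, so \eqref{eq:CS} is strict. Hence $\sC(\nu_t)>\E|h+Z|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sync}]
By sign symmetry we may take $\bx_0=\boldsymbol1$. For $X\succeq0$ with unit diagonal, the maximum of $\la\bu\ra_N$ subject to $\bu\bu^\top\preceq X$ is $\la\boldsymbol1,X\boldsymbol1\ra^{1/2}/N\in[0,1]$. Also $a^2/2=\max_{\mu\in[0,1]}(\mu a-\mu^2/2)$ for $a\in[0,1]$. So the normalized value in the corollary equals
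\[
\max_{\mu\in[0,1]}\Big\{\SDP(W,\lambda\mu\boldsymbol1)-\frac{\lambda\mu^2}2\Big\}.
\]
The expression in braces is $2\lambda$-Lipschitz in $\mu$. Applying Theorem~\ref{thm:sdp} on a fine grid gives the limit $S(\lambda)$.

The normalized value is convex in $\lambda$, and $\la\bx_0,X\bx_0\ra/2N^2$ is a subgradient for any optimizer $X$. Subgradients of pointwise convergent convex functions converge wherever the limit is differentiable. This gives the last claim.
\end{proof}

{\footnotesize
\begin{thebibliography}{BBKMW21}
\bibitem[AH12]{AH12} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem[AMS21]{AMS21} A.~El Alaoui, A.~Montanari and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.} 49, 2021.
\bibitem[BBKMW21]{BBKMW21} A.~Bandeira, J.~Banks, D.~Kunisky, C.~Moore and A.~Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. \emph{COLT}, 2021.
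\bibitem[BHJK25]{BHJK25} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem[BKW20]{BKW20} A.~Bandeira, D.~Kunisky and A.~Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020. arXiv:1902.07324.
\bibitem[BKW22]{BKW22} A.~Bandeira, D.~Kunisky and A.~Wein. Average-case integrality gap for non-negative principal component analysis. \emph{Mathematical and Scientific Machine Learning}, 2022.
\bibitem[BMN20]{BMN20} R.~Berthier, A.~Montanari and P.-M.~Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference} 9, 2020.
\bibitem[Bol14]{Bol14} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem[BRS11]{BRS11} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
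\bibitem[Cel24]{Cel24} M.~Celentano. Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. \emph{Ann. Probab.} 52, 2024.
\bibitem[Che26]{Che26} H.-B.~Chen. FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032, 2026.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[GJJPR20]{GJJPR20} M.~Ghosh, F.~G.~Jeronimo, C.~Jones, A.~Potechin and G.~Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS}, 2020. arXiv:2009.01874.
\bibitem[JKMS25]{JKMS25} N.~Joshi, H.~Koubbi, T.~Misiakiewicz and N.~Srebro. Learning single-index models via harmonic decomposition. Preprint, 2025.
\bibitem[JM13]{JM13} A.~Javanmard and A.~Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference} 2, 2013.
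\bibitem[JMR16]{JMR16} A.~Javanmard, A.~Montanari and F.~Ricci-Tersenghi. Phase transitions in semidefinite relaxations. \emph{Proc. Natl. Acad. Sci.} 113, 2016.
\bibitem[KB21]{KB21} D.~Kunisky and A.~Bandeira. A tight degree 4 sum-of-squares lower bound for the Sherrington--Kirkpatrick Hamiltonian. \emph{Math. Program.} 190, 2021. arXiv:1907.11686.
\bibitem[KVWX23]{KVWX23} P.~Kothari, S.~Vempala, A.~Wein and J.~Xu. Is planted coloring easier than planted clique? \emph{COLT}, 2023.
\bibitem[KWB22]{KWB22} D.~Kunisky, A.~Wein and A.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}, Springer, 2022.
\bibitem[Lop26]{Lop26} P.~Lopatto. Parisi measure of the Sherrington--Kirkpatrick model with external field. arXiv:2610.00127, 2026.
\bibitem[Mon19]{Mon19} A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.
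\bibitem[MRX20]{MRX20} S.~Mohanty, P.~Raghavendra and J.~Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. \emph{STOC}, 2020.
\bibitem[MS16]{MS16} A.~Montanari and S.~Sen. Semidefinite programs on sparse random graphs and their application to community detection. \emph{STOC}, 2016.
\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Sel21]{Sel21} M.~Sellke. Optimizing mean field spin glasses with external field. arXiv:2105.03506, 2021.
\bibitem[Sub21]{Sub21} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74, 2021.
\bibitem[Vit00]{Vit00} R.~Vitale. Some comparisons for Gaussian processes. \emph{Proc. Amer. Math. Soc.} 128, 2000.
\end{thebibliography}}

\end{document}
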